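# The composition of projections onto closed semialgebraic sets has zero mean displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke's zero displacement theorem is equivalent to the assertion that cyclic projections onto closed convex sets have no linear drift. We prove that, in Euclidean space, this assertion holds for every finite family of nonempty closed semialgebraic (or globally subanalytic) sets. The sets need not be convex, bounded, or intersecting. After $k$ projections, taken in any order, the norm of the iterate is $O(\sqrt{k/\log k})$, and no exponent below $1/2$ works for all such families. The proof constructs a global Lyapunov function by means of Lipschitz stratification, resolution of singularities, and Lipschitz selection.

## 1. The problem

Throughout,

$$\boxed{X=\mathbb R^d\text{ is Euclidean space, }d\ge1,}$$

and

$$\boxed{C_1,\dots,C_N\text{ are nonempty closed tame subsets of }X,}$$

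where

$$\boxed{P_nx\text{ denotes the set of points of }C_n\text{ nearest to }x.}$$

Here *tame* means globally subanalytic: the image of the set under $x\mapsto(1,x)/\sqrt{1+\|x\|^2}$ is subanalytic. All semialgebraic sets and all compact subanalytic sets are tame; see [10]. We shall prove that every sequence with $y_{k+1}\in P_N\cdots P_1y_k$ has *zero mean displacement*:

$$\frac1k\sum_{i=0}^{k-1}(y_i-y_{i+1})=\frac{y_0-y_k}{k}\to0.\tag{1}$$

Let us explain where this question comes from. For closed convex sets in Hilbert space, Bauschke [2] proved that $y_k-y_{k+1}\to0$, which settled the zero displacement conjecture of [4]. In that setting $y_k-y_{k+1}$ converges to some vector by a theorem of Bruck and Reich [9], so Bauschke's theorem is equivalent to (1). It has since been extended to firmly nonexpansive and averaged maps [5, 6], and Kohlenbach [14] gave it a polynomial rate. All of this work rests on nonexpansiveness. It is natural to ask whether the conclusion needs convexity.

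Two simple examples delimit the question (Example 4.3). Three sets of two points each can produce a periodic orbit, so asymptotic regularity itself is lost. Three arithmetic progressions can produce a translation, so (1) fails for general closed sets. We show that tameness suffices for (1). In fact, for any order of the projections, and with averaging and relaxation parameters in $[0,2-\epsilon]$ allowed, the iterates are $O(\sqrt{k/\log k})$ (Theorem 4.1). Moreover, if the sets move apart at infinity, then all cyclic orbits eventually stay in one ball (Corollary 4.2).

For convex sets, an $O(\sqrt k)$ bound is elementary, because the variational inequality gives $\|P_nx\|^2\le\|x\|^2+\|P_n0\|^2$. This argument breaks down already for a parabola: the point $(s/2,s^2+1/4)$ projects to $(s,s^2)$, and the squared norm increases by $s^2/4-1/16$. Our main task is to find a substitute for the squared norm that serves all the sets at once.

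The closest results we know are the following. Orbits are bounded, in any order, for affine subspaces (Meshulam [18]) and for convex polyhedra (Bauschke and Tung [7]). Luke, Thao and Tam [17] treat inconsistent nonconvex problems locally, near a cycle and under regularity assumptions. Drusvyatskiy, Ioffe and Lewis [11, Theorem 7.3] treat two semialgebraic sets, one of them bounded, with a starting point close to both. As for methods, Drusvyatskiy and Larsson [12] construct approximating functions whose gradients are tangent to a stratification; we need such a function with second-order bounds that are uniform up to infinity. Lai and Song [16] have applied Lipschitz stratifications to bounded subgradient sequences.

Constants implicit in $O(\cdot)$ depend only on the sets and on the auxiliary objects fixed below, unless we say otherwise. We put $0\log0=0$ and $1/\infty=0$.

## 2. Preliminaries

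Suppose a set is filtered by closed sets $S_0\subseteq\dots\subseteq S_d$, where each $S_j\setminus S_{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold, and $S_{-1}=\emptyset$. Write $T_x$ for the tangent space at $x$ of the manifold containing $x$. A vector field $Y$, defined on any subset, is *tangent* if $Y(x)\in T_x$ throughout its domain. In particular, tangent fields vanish on $S_0$. The filtration is *compatible* with a set if that set is a union of connected components of these manifolds.

**Fact 2.1** (Mostowski, Parusiński). *Let $\Sigma$ be a compact subanalytic set of dimension $d$, and let finitely many subanalytic subsets be given, one of them a singleton. Then $\Sigma$ has a subanalytic filtration as above, compatible with these subsets, for which there is a constant $K$ with the following property:*

(E) *If $j\ge1$ and $W$ is closed with $S_{j-1}\subseteq W\subseteq S_j$, then every $L$-Lipschitz tangent field on $W$ extends to a $KL$-Lipschitz tangent field on $S_d$.*

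*Proof.* Take a Lipschitz stratification in the sense of [19]. For existence and compatibility, see [22] or [20, Theorem 2.6]. Property (E) follows by repeated use of [21, Proposition 1.5]. □

**Proposition 2.2.** *The space $X$ has a tame filtration that is compatible with $\{0\},C_1,\dots,C_N$ and satisfies* (E).

*Proof.* Let $\iota(w)=w/\|w\|^2$ on $\mathbb R^{d+1}\setminus\{0\}$. Then

$$\|\iota w-\iota w'\|=\frac{\|w-w'\|}{\|w\|\|w'\|},\qquad D\iota(w)=\|w\|^{-2}R_w,$$

where $R_w$ is the reflection in $w^\perp$. For $\|w\|\le\|w'\|$ we have $\|R_w-R_{w'}\|\le2\|w-w'\|/\|w'\|$, and hence

$$\|D\iota(w)-D\iota(w')\|\le\frac{4\|w-w'\|}{\|w\|^2\|w'\|}.$$

It follows that if $Y$ is $L$-Lipschitz and $\|Y(w)\|\le L\|w\|$, then the field $\iota w\mapsto D\iota(w)Y(w)$ has the same two properties with $5L$ in place of $L$.

Identify $X$ with $X\times\{1\}$. Apply Fact 2.1 to the sphere $\Sigma=\iota(X)\cup\{0\}$ and its subsets $\{0\}$, $\{\iota(0,1)\}$ and $\iota(C_n)$, and pull the filtration back to $X$. An $L$-Lipschitz tangent field on a set $W$ as in (E) vanishes at $(0,1)$, so it satisfies $\|Y(w)\|\le L\|w\|$. Transport it to $\Sigma$, give it the value $0$ at the origin, extend it, and transport it back. This proves (E) with constant $25K$. □

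We fix this filtration and set

$$\boxed{M_j=S_j\setminus S_{j-1},\qquad\delta_j=\operatorname{dist}(\cdot,S_j),\qquad\delta_{-1}=+\infty.}$$

Thus $S_0$ is finite, $0\in S_0$, and $\delta_d=0$. Let $\Pi_x$ be the orthogonal projection onto $T_x$, and let $\Pi_x^\perp=I-\Pi_x$.

**Fact 2.3** (Kurdyka–Parusiński [15]). *Every tame set is a finite disjoint union of tame sets $Z$ in which any two points $x,y$ are joined by a rectifiable arc of length $O(\|x-y\|)$.*

We fix such a partition of each $M_j$ and call its members *pieces*.

**Proposition 2.4.** *Let $x\in M_j$, $v\in T_x$, and $b=\delta_{j-1}(x)$. Then:*

(i) *There is a tangent field $Y$ on $X$, zero on $S_{j-1}$, with $Y(x)=v$ and Lipschitz constant at most $K\|v\|/b$.*

(ii) *$\|\Pi_x-\Pi_y\|\le K\|x-y\|/b$ for $y\in M_j$.*

(iii) *$\delta_j(x+v)\le K\|v\|^2/b$.*

(iv) *$\|\Pi_x^\perp(y-x)\|=O(\|y-x\|^2/b)$ if $x$ and $y$ lie in the same piece.*

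*Proof.* The case $j=0$ is trivial, so let $j\ge1$.

(i): Apply (E) with $W=S_{j-1}\cup\{x\}$.

(ii): By (i), $\|\Pi_y^\perp v\|\le\|v-Y(y)\|\le K\|v\|\|x-y\|/b$. Since $\dim T_x=\dim T_y$, we have $\|\Pi_x-\Pi_y\|=\|\Pi_y^\perp\Pi_x\|$.

(iii): Put $\mu=K\|v\|/b$. The claim is clear if $\mu\ge1$. Otherwise, let $\gamma$ be the integral curve of $Y$ starting at $x$. It never meets $S_{j-1}$, where $Y$ vanishes. It stays in $M_j$, because $Y$ is tangent to this closed submanifold of $X\setminus S_{j-1}$. Gronwall's inequality gives $\|\gamma'(s)-v\|\le(e^{\mu s}-1)\|v\|$, whence $\|\gamma(1)-x-v\|\le\mu\|v\|$.

(iv): Integrate $\Pi_x^\perp\gamma'=(\Pi_\gamma-\Pi_x)\gamma'$ along an arc $\gamma$ from Fact 2.3, and use (ii). □

**Fact 2.5** (Whitney). *Let $A\subseteq X$ and let $e:A\to X$ be Lipschitz. Suppose that, for some $L$, we have $|\langle e(x),y-x\rangle|\le L\|y-x\|^2$ for all $x,y\in A$. Then there is $G\in C^1(X)$ with Lipschitz gradient such that $G=0$ and $\nabla G=e$ on $A$.*

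*Proof.* This is the $C^{1,1}$ version of Whitney's extension theorem; see, for example, [1]. □

**Proposition 2.6.** *For every Lipschitz field $E:X\to X$ there is $G\in C^1(X)$ with Lipschitz gradient such that $E-\nabla G$ is tangent.*

*Proof.* Constants in this proof may depend on $E$. We are free to subtract Lipschitz gradients and Lipschitz tangent fields from $E$. We show by induction on $j$ that such subtractions can make $E$ vanish on $S_j$. For $j=0$, subtract the gradient of a suitable smooth function of compact support.

Suppose $j\ge1$ and $E=0$ on $S_{j-1}$. Let $Z_1,\dots,Z_p$ be the pieces of $M_j$. Assume that $E$ is already tangent on $A=S_{j-1}\cup Z_1\cup\dots\cup Z_{i-1}$, and put $e(x)=\Pi_x^\perp E(x)$ for $x\in S_j$. Since $\|E(x)\|=O(\delta_{j-1}(x))$, Proposition 2.4(ii) shows that $e$ is Lipschitz on $S_j$. Also, $e=0$ on $A$.

For $x\in Z_i$ we have $\langle e(x),y-x\rangle=O(\|y-x\|^2)$. Indeed, for $y\in A$ this follows from $e(y)=0$, and for $y\in Z_i$ it follows from Proposition 2.4(iv). Fact 2.5 therefore gives a Lipschitz gradient equal to $e$ on $A\cup Z_i$. After subtracting it, $E$ still vanishes on $S_{j-1}$ and is tangent on $A\cup Z_i$.

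After $p$ rounds, $E$ is tangent on $S_j$. Subtracting a Lipschitz tangent extension of $E|_{S_j}$ completes the induction. □

**Fact 2.7** (Hironaka). *Let $A\subseteq\mathbb R^m$ be compact and subanalytic, and let finitely many analytic functions $g$ on $\mathbb R^m$ be given. Then $A=\varphi(\Omega)$ for a compact analytic manifold $\Omega$ and an analytic map $\varphi$ with the following property. Every point of $\Omega$ is the centre of a chart in which each $g\circ\varphi$ is either identically zero or a monomial times a nowhere vanishing analytic function.*

*Proof.* Use [8, Theorem 0.1]. Then, on each component, apply [8, Corollary 4.9] to the product of those functions that do not vanish identically there. □

The next result is the source of the logarithm in our estimates. It says that any finite configuration can be moved along the manifolds $M_j$ in such a way that each distance $\rho$ changes at the rate $\rho\log\rho+O(\rho)$.

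**Proposition 2.8.** *For every $m$ there is a constant $K_m$ such that every set $F\subseteq X$ of at most $m$ points carries a tangent field $V$ with*

$$\big\|V(y)-V(x)-(y-x)\log\|y-x\|\big\|\le K_m\|y-x\|\qquad(x,y\in F).$$

*Proof.* It suffices to consider tuples $z=(z_1,\dots,z_m)$ in one of the finitely many manifolds $Z=M_{j_1}\times\dots\times M_{j_m}$. Let $\hat Z$ be the image of $Z$ under $z\mapsto(1,z)/\sqrt{1+\|z\|^2}$. It is open in its compact subanalytic closure $A$. Let $g$ range over the linear forms on $X^m$ given by the coordinates of the differences $z_i-z_l$.

Apply Fact 2.7 to $A$, with the first coordinate and the forms $g$ as the given functions, and write $\varphi=(\varphi_0,\varphi_1)$. Then $U=\varphi^{-1}(\hat Z)$ is open, and $\psi=\varphi_1/\varphi_0$ maps $U$ analytically onto $Z$.

Cover $\Omega$ by finitely many compact coordinate cubes contained in charts from Fact 2.7. On such a cube, with coordinates $s_i$, put $\xi(s)=(s_i\log|s_i|)_i$. If $f$ is a monomial times a nowhere vanishing analytic function, then direct differentiation gives

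$$Df(s)\xi(s)=f(s)\log|f(s)|+O(|f(s)|),$$

also at the zeros of $f$.

Given $z\in Z$, choose $s\in U$ with $\psi(s)=z$ and put $v=D\psi(s)\xi(s)$. Then $v\in T_{z_1}\times\dots\times T_{z_m}$. The quotient rule, applied to $g\circ\psi=(g\circ\varphi_1)/\varphi_0$, yields

$$g(v)=g(z)\log|g(z)|+O(|g(z)|).$$

If $g(z)$ is a coordinate of $z_i-z_l$ and $\rho=\|z_i-z_l\|$, then $|g(z)|\log(\rho/|g(z)|)\le\rho$. Hence $g(v)=g(z)\log\rho+O(\rho)$, and we may take $V(z_i)=v_i$. □

Finally, we need a tool for passing from finite sets to the whole space.

**Fact 2.9** (Fefferman–Shvartsman [13, Theorem 1.1]). *Let $\mathcal E$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that, for some $L$, the restriction of $\mathcal E$ to any set of at most $2^d$ points has an $L$-Lipschitz selection. Then $\mathcal E$ has a Lipschitz selection.*

## 3. A Lyapunov function

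For each $x$ and $j$, choose a point $q_j(x)\in S_j$ nearest to $x$. Given $r>0$, there is a unique $j$ with $\delta_j(x)\le r<\delta_{j-1}(x)$, and then $q_j(x)\in M_j$. With this $j$, define

$$\boxed{Q(x,r)=\Pi_{q_j(x)}.}$$

Note that $Q(x,r)=0$ for $r\ge\|x\|$. For $\rho>0$, put

$$\boxed{B(x,\rho)=(\log\rho)I+\int_\rho^\infty Q(x,r)\,\frac{dr}r.}$$

In the order of symmetric operators, we have

$$B(x,\rho)\succeq(\log\rho)I,\qquad0\preceq B(x,\rho')-B(x,\rho)\preceq\log(\rho'/\rho)I\quad(\rho\le\rho').\tag{2}$$

**Theorem 3.1.** *There is a function $\Psi\in C^1(X)$ such that:*

(i) *$\langle\nabla\Psi(z),x-z\rangle=0$ whenever $z\in P_nx$ for some $n$.*

(ii) *$\nabla\Psi(y)-\nabla\Psi(x)=B(x,\|y-x\|)(y-x)+O(\|y-x\|)$ for all $x\ne y$.*

(iii) *$\Psi(x)=\frac12\|x\|^2\log\|x\|+O(\|x\|^2)$ for all $x$.*

*Proof.* We first construct a function satisfying (ii) and then correct it so that its gradient becomes tangent. For $r>0$, let

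$$h_r=\tfrac12\min_{0\le j\le d}(\delta_j^2+jr^2),\qquad H_r=h_r*\theta_r.$$

Here $\theta_r=r^{-d}\theta(\cdot/r)$, and $\theta$ is a smooth probability density supported in the ball of radius $1/4$ about $0$.

`Step 1:` $\|D^mH_r\|=O(r^{2-m})$ for $m=0,1,2,3$.

This holds because $0\le h_r\le dr^2/2$.

`Step 2:` $\displaystyle\int_0^\infty\|D^2H_r(x)-I+Q(x,r)\|\,\frac{dr}r=O(1)$, uniformly in $x$.

Fix $x$ and $j$ with $a:=\delta_j(x)<b:=\delta_{j-1}(x)$. Write $q=q_j(x)$ and $\Pi=\Pi_q$. We must bound the integral over $[a,b[$. By `Step 1` the norm in the integrand is bounded, so it suffices to consider

$$4a\le r\le b/(d+2).$$

Let $\|y-x\|\le r/4$. Then $\delta_j(y)\le r/2$, while $\delta_i(y)\ge(d+1)r$ for $i<j$. Therefore

$$h_r(y)=\tfrac12\delta_j(y)^2+\tfrac12jr^2.$$

We compare $\delta_j(y)$ with $\|\Pi^\perp(y-x)\|$, using that $\delta_{j-1}\ge b/2$ at all points within distance $r$ of $x$. Proposition 2.4(iii), applied at $q$ with $v=\Pi(y-q)$, gives

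$$\delta_j(y)\le\|\Pi^\perp(y-x)\|+a+O(r^2/b).$$

Conversely, let $p\in S_j$ be nearest to $y$. Then $\|p-x\|<r$, so $p$ belongs to a piece $Z$ of $M_j$ with $a_Z:=\operatorname{dist}(x,Z)<r$. For any $p'\in Z$ with $\|p'-x\|<r$, Proposition 2.4(ii) and (iv) give

$$\begin{aligned}\|\Pi^\perp(p-x)\|&\le\|p'-x\|+\|\Pi_{p'}^\perp(p-p')\|+\|\Pi-\Pi_{p'}\|\|p-p'\|\\&\le\|p'-x\|+O(r^2/b).\end{aligned}$$

Taking the infimum over $p'$, we obtain

$$\|\Pi^\perp(y-x)\|\le\delta_j(y)+a_Z+O(r^2/b).$$

Since $a\le a_Z$, the two estimates imply

$$h_r(y)=\tfrac12\|\Pi^\perp(y-x)\|^2+\tfrac12jr^2+O(r^2\eta(r)),\qquad\eta(r):=\frac rb+\sum_{Z:\,a_Z<r}\frac{a_Z}r,$$

where the sum is over pieces of $M_j$. Convolving with $D^2\theta_r$ gives

$$\|D^2H_r(x)-\Pi^\perp\|=O(\eta(r)).\tag{3}$$

Each of the finitely many terms of $\eta$ has integral at most $1$ over $]0,b[$ with respect to $dr/r$. This proves `Step 2`.

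`Step 3:` The function

$$\Phi(x)=\int_0^\infty\Big[\tfrac12\|x\|^2\mathbf 1_{r>1}-H_r(x)+H_r(0)+\langle\nabla H_r(0),x\rangle\Big]\frac{dr}r$$

is $C^1$, satisfies $\Phi(0)=0$ and $\nabla\Phi(0)=0$, and has property (ii).

The integral and its formal gradient converge locally uniformly. Near $r=0$ this follows from `Step 1`. Near $r=\infty$ it follows from (3) with $j=0$, which gives $\|D^2H_r(x)-I\|=O((1+\|x\|)/r)$ for $r\ge4\|x\|$.

Now let $\rho=\|y-x\|>0$. We have

$$\nabla\Phi(y)-\nabla\Phi(x)=\int_0^\infty\big[\mathbf 1_{r>1}(y-x)-\nabla H_r(y)+\nabla H_r(x)\big]\frac{dr}r.$$

By `Step 1`, the gradient terms contribute $O(\rho)$ over $r\le\rho$. For $r>\rho$, the same step gives

$$\nabla H_r(y)-\nabla H_r(x)=D^2H_r(x)(y-x)+O(\rho^2/r),$$

and the error integrates to $O(\rho)$. By `Step 2`, replacing $D^2H_r(x)$ by $I-Q(x,r)$ costs another $O(\rho)$. Since $\int_0^\infty(\mathbf 1_{r>1}-\mathbf 1_{r>\rho})\,dr/r=\log\rho$, property (ii) follows.

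`Step 4:` For $x\ne y$ and $\rho=\|y-x\|$, there is a tangent field $Y_{xy}$ on $X$, with Lipschitz constant $O(1)$, such that

$$\nabla\Phi(y)-\nabla\Phi(x)=(y-x)\log\rho+Y_{xy}(y)+O(\rho).$$

Write $q_j=q_j(x)$ and $m_j=\max\{\rho,\delta_j(x)\}$. Then

$$\int_\rho^\infty Q(x,r)\,\frac{dr}r=\sum_j\ell_j\Pi_{q_j},\qquad\ell_j=\log\frac{\delta_{j-1}(x)}{m_j},$$

summed over those $j\ge1$ with $\delta_{j-1}(x)>m_j$. The terms with $\delta_{j-1}(x)\le2m_j$ contribute $O(\rho)$ when applied to $y-x$.

For the remaining $j$ we have $\delta_{j-1}(q_j)\ge\delta_{j-1}(x)/2$. Proposition 2.4(i) provides a tangent field $Y_j$ with $Y_j(q_j)=\ell_j\Pi_{q_j}(y-x)$ and Lipschitz constant at most

$$\frac{2K\ell_j\rho}{\delta_{j-1}(x)}\le\frac{2K\rho}{m_j}\le2K.$$

As $\|y-q_j\|\le2m_j$, we get $\|Y_j(y)-Y_j(q_j)\|\le4K\rho$. Take $Y_{xy}=\sum_jY_j$ and use `Step 3`.

`Step 5:` There is $L$ such that every set $F\subseteq X$ of at most $2^d+1$ points carries an $L$-Lipschitz field $E_F$ for which $\nabla\Phi-E_F$ is tangent on $F$.

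Take $V$ from Proposition 2.8. Choose a spanning tree of $F$ of minimal total length, choose a root, and orient the edges away from it. For $x\in F$, let $\Gamma(x)$ be the set of edges on the path from the root to $x$, and define

$$E_F(x)=\nabla\Phi(x)-V(x)-\sum_{e\in\Gamma(x)}Y_e(x),$$

with $Y_e$ from `Step 4`. Then $\nabla\Phi-E_F$ is tangent on $F$. For an edge $(x,y)$,

$$\begin{aligned}E_F(y)-E_F(x)={}&\big[\nabla\Phi(y)-\nabla\Phi(x)-V(y)+V(x)-Y_{xy}(y)\big]\\&-\sum_{e\in\Gamma(x)}\big(Y_e(y)-Y_e(x)\big).\end{aligned}$$

This is $O(\|y-x\|)$ by `Step 4` and Proposition 2.8. By minimality of the tree, no edge on the path between two points is longer than the distance between those points. Summing over at most $2^d$ edges proves the claim.

`Step 6:` There is a Lipschitz field $E$ on $X$ such that $\nabla\Phi-E$ is tangent.

Put

$$\mathcal E(x)=\{e\in\nabla\Phi(x)+T_x:\|e\|\le L\|x\|\}.$$

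Given a set $F$ of at most $2^d$ points, apply `Step 5` to $F\cup\{0\}$. The resulting field vanishes at $0$, since $\nabla\Phi(0)=0$ and $T_0=\{0\}$. It is therefore an $L$-Lipschitz selection of $\mathcal E$ on $F$. In particular, the compact convex sets $\mathcal E(x)$ are nonempty. Now apply Fact 2.9.

`Last Step:` Construction of $\Psi$.

Take $G$ from Proposition 2.6 for the field $E$, and set $\Psi=\Phi-G+G(0)$. Then

$$\nabla\Psi=(\nabla\Phi-E)+(E-\nabla G)$$

is tangent. If $z\in P_nx$, then the component of the manifold $M_j$ through $z$ is contained in $C_n$. Hence $x-z\perp T_z$, which gives (i). Property (ii) is inherited from $\Phi$, because $\nabla G$ is Lipschitz. Finally, $\nabla\Psi(0)=0$ and $B(0,\rho)=(\log\rho)I$, so (ii) yields $\nabla\Psi(y)=y\log\|y\|+O(\|y\|)$. Integration along $[0,x]$ gives (iii). □

## 4. Main result

We treat projection algorithms with variable weights and relaxation, as in [3]. Fix $\epsilon\in\,]0,1]$ and consider sequences with

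$$x_{k+1}=x_k+\lambda_k\sum_{n=1}^N\omega_{k,n}(z_{k,n}-x_k),\qquad z_{k,n}\in P_nx_k,\tag{4}$$

where $0\le\lambda_k\le2-\epsilon$, $\omega_{k,n}\ge0$, and $\sum_n\omega_{k,n}=1$. Successive projections in an arbitrary order are the case in which $\lambda_k=1$ and one weight equals $1$ at each step. Set

$$\boxed{\sigma_k^2=\sum_{n=1}^N\omega_{k,n}\operatorname{dist}(x_k,C_n)^2,\qquad f(t)=t^2\log(2+t).}$$

**Theorem 4.1.** *There is a constant $c$, depending only on $\epsilon$ and on the closed tame sets $C_1,\dots,C_N$, such that every sequence* (4) *satisfies*

$$f(\|x_k\|)+\sum_{i<k}\lambda_if(\sigma_i)\le c\Big(1+f(\|x_0\|)+\sum_{i<k}\lambda_i\Big)\qquad\text{for all }k.$$

*In particular, $\|x_k\|=O(\sqrt{k/\log k})$ as $k\to\infty$, with a constant that also depends on $\|x_0\|$.*

*Proof.* We estimate the change of $\Psi$ in one iteration and suppress the index $k$. We may assume $\sigma>0$, since otherwise the iterate does not move. Put

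$$u_n=x-z_n,\qquad w=\sum_n\omega_nu_n,\qquad B=B(x,\sigma),\qquad\beta=\sum_n\omega_n\langle Bu_n,u_n\rangle.$$

The next iterate is $x-\lambda w$. We have $\|w\|\le\sigma$, and $\beta\ge\sigma^2\log\sigma$ by (2).

`Step 1:` $\langle\nabla\Psi(x),w\rangle\ge\beta-O(\sigma^2)$.

If $u_n\ne0$, then Theorem 3.1(i) and (ii) give

$$\langle\nabla\Psi(x),u_n\rangle=\langle\nabla\Psi(x)-\nabla\Psi(z_n),u_n\rangle=\langle B(x,\|u_n\|)u_n,u_n\rangle+O(\|u_n\|^2).$$

By (2) and the inequality $t^2\log(\sigma/t)\le\sigma^2$, the right side is at least $\langle Bu_n,u_n\rangle-\sigma^2-O(\|u_n\|^2)$. This lower bound is trivial when $u_n=0$. Now average over $n$.

`Step 2:` $\langle Bw,w\rangle\le\beta+1$.

The quadratic form of $B-(\log\sigma)I$ is convex by (2). Hence

$$\langle Bw,w\rangle\le\beta-(\sigma^2-\|w\|^2)\log\sigma\le\beta+1.$$

`Step 3:` There is $c_1$, depending only on $\epsilon$ and the sets, such that

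$$\Psi(x-\lambda w)\le\Psi(x)+\lambda\Big(c_1-\frac\epsilon4f(\sigma)\Big).\tag{5}$$

For $w\ne0$ and $0<s\le2$, (2) gives $B(x,s\|w\|)\preceq B+(\log2)I$. Using Theorem 3.1(ii) and the two preceding steps, we obtain (also for $w=0$)

$$\begin{aligned}\Psi(x-\lambda w)-\Psi(x)&=-\lambda\langle\nabla\Psi(x),w\rangle+\int_0^\lambda\langle\nabla\Psi(x)-\nabla\Psi(x-sw),w\rangle\,ds\\&\le-\lambda\beta+\tfrac12\lambda^2(\beta+1)+O(\lambda\sigma^2)\\&\le\lambda\Big[-\big(1-\tfrac\lambda2\big)\sigma^2\log\sigma+O(1+\sigma^2)\Big].\end{aligned}$$

Since $\epsilon/2\le1-\lambda/2\le1$, the sum of the bracket and $\frac\epsilon4f(\sigma)$ is bounded above on $]0,\infty[$. This proves (5).

`Last Step:` Summation.

By Theorem 3.1(iii),

$$\tfrac14f(\|x\|)-O(1)\le\Psi(x)\le f(\|x\|)+O(1).$$

Summing (5) gives the stated inequality. It implies $f(\|x_k\|)\le c'k$ for $k\ge1$, with $c'$ depending also on $\|x_0\|$. Thus, for $k\ge2$, either $\|x_k\|\le k^{1/4}$ or $\|x_k\|^2\le4c'k/\log k$. □

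**Corollary 4.2.** *Put $D(x)=\max_n\operatorname{dist}(x,C_n)$, and let $y_{k+1}\in P_N\cdots P_1y_k$ for all $k$. Then:*

(i) *$\|y_k\|=O(\sqrt{k/\log k})$, with a constant that also depends on $\|y_0\|$. In particular,* (1) *holds.*

(ii) *There is $R$, depending only on the sets, such that*

$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\big(\|y_i-y_{i+1}\|^2+D(y_i)^2\big)\le R.$$

(iii) *If $D(x)\to\infty$ as $\|x\|\to\infty$, then there is a ball, depending only on the sets, that contains $y_k$ for all sufficiently large $k$.*

*Proof.* Inserting the intermediate projections gives a sequence (4) with $\lambda_k=1$, $y_k=x_{Nk}$ and $\sigma_k=\|x_k-x_{k+1}\|$. Both $\|y_k-y_{k+1}\|$ and $D(y_k)$ are at most $\sigma_{Nk}+\dots+\sigma_{Nk+N-1}$. So (i) and (ii) follow from Theorem 4.1.

For (iii), inequality (5) with $\epsilon=1$ yields

$$\Psi(y_{k+1})\le\Psi(y_k)+Nc_1-\tfrac14f(D(y_k)/N),$$

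where we may take $c_1>0$. Hence $\Psi(y_{k+1})\le\Psi(y_k)-1$ whenever $y_k$ lies outside a certain closed ball $\mathbb B$. Since $\Psi$ is bounded below, the orbit enters $\mathbb B$. From then on it remains in the bounded set $\{\Psi\le\max_{\mathbb B}\Psi+Nc_1\}$. □

The following examples mark the limits of these results.

**Example 4.3.**

(i) *Asymptotic regularity can fail.* In $\mathbb C=\mathbb R^2$, let $\zeta=e^{i\pi/3}$ and $C_n=\{\zeta^n,-\zeta^n\}$ for $n=1,2,3$. The orbit of $1$ is $y_k=(-1)^k$. Moreover, $\|x-y\|\ge1/2$ whenever $y\in P_3P_2P_1x$, so there are not even approximate fixed points.

(ii) *Tameness cannot be dropped.* In $\mathbb R$, the sets $C_n=n+3\mathbb Z$, $n=1,2,3$, have the orbit $y_k=3k$. The sets $C_n=\{(3/2)^{n+3m}:m=0,1,\dots\}$ have the orbit $y_k=(3/2)^{3k}$, although $D(x)\to\infty$ as $|x|\to\infty$.

(iii) *The value $\lambda_k=2$ must be excluded.* Reflection in $\{0\}$ followed by reflection in $\{1\}$ is the translation $x\mapsto x+2$.

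(iv) *The exponent $1/2$ cannot be lowered, even for two convex sets in the plane.* For rational $\alpha>0$, take the closed convex semialgebraic sets

$$C_1=\{(s,t):s>0,\ t\ge1+s^{-\alpha}\},\qquad C_2=\mathbb R\times\{0\}.$$

The orbit of $(1,0)$ is $y_k=(s_k,0)$, where

$$s_{k+1}-s_k=\alpha s_{k+1}^{-1-\alpha}(1+s_{k+1}^{-\alpha}).$$

Thus $s_k\to\infty$ and $s_{k+1}^{2+\alpha}-s_k^{2+\alpha}\to\alpha(2+\alpha)$. Consequently $\|y_k\|\sim(\alpha(2+\alpha)k)^{1/(2+\alpha)}$, and $\alpha$ may be arbitrarily small.

**Remark 4.4.** Example 4.3(iv) rules out a smaller exponent valid for all tame families. We do not know whether each individual family admits an exponent below $1/2$.
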